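# Path Queries on Circumscribed Knowledge Bases: From $\mathcal{EL}$ to $\mathcal{ZOI}$, $\mathcal{SROI}$, and $\mathcal{SROQ}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Manière, and Nolte proved that evaluating unions of conjunctive queries (UCQs) on circumscribed $\mathcal{ALCHIO}$ knowledge bases is 2ExpTime-complete in combined complexity and $\Pi^p_2$-complete in data complexity, when only concept names are minimized or fixed. In the same setting, we extend the 2ExpTime bound to unions of conjunctive two-way regular path queries (UC2RPQs) and to the logics $\mathcal{ZOI}$, $\mathcal{SHOI}$, and $\mathcal{SHOQ}$. With regular role chains, the problem is 3ExpTime-complete, from conjunctive queries (CQs) on the core of OWL 2 EL up to UC2RPQs on $\mathcal{SROI}$ and $\mathcal{SROQ}$. The $\Pi^p_2$ bound extends to all these logics for UCQs that use only simple roles. For UC2RPQs, the data complexity rises to ExpTime-complete. Hardness holds already for conjunctive path queries on $\mathcal{EL}$, and for CQs on $\mathcal{EL}$ with one transitive role and one role inclusion.

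## 1 Introduction

Circumscription makes a description logic (DL) non-monotonic by discarding the models in which selected concept names have a needlessly large extension. It can express rules with exceptions, and it can express that a list of instances is complete unless the ontology forces otherwise. As is customary, we let all role names vary, since minimizing or fixing them leads to undecidability (Bonatti, Lutz, and Wolter 2009).

The main theorem of Lutz, Manière, and Nolte (2023) determines the complexity of UCQ evaluation on circumscribed knowledge bases (KBs) for all DLs between $\mathcal{EL}$ and $\mathcal{ALCHIO}$. It does not cover transitive roles, role chains, or number restrictions, all of which belong to OWL 2. Nor does it cover queries that navigate along paths. These features conflict with its proof, which rebuilds models by connecting all elements of compatible types and relies on query matches being local.

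We remove these limitations for DLs that do not combine inverse roles with number restrictions. Our first result is that UC2RPQ evaluation on circumscribed $\mathcal{ZOI}$, $\mathcal{SHOI}$, and $\mathcal{SHOQ}$ KBs is still in 2ExpTime. Numbers are coded in binary, preferences and fixed concept names are admitted, and queries may use inverse and transitive roles freely. Regular role chains cost exactly one more exponential. Evaluation is then in 3ExpTime for $\mathcal{SROI}$ and $\mathcal{SROQ}$, and it is 3ExpTime-hard for CQs on $\mathcal{ELR}$, a fragment of OWL 2 EL. Without circumscription, the latter problem is in PSpace (Stefanoni et al. 2014).

We also determine the data complexity. For UCQs that use only simple roles, it remains $\Pi^p_2$-complete in all these DLs. With path queries or non-simple roles it becomes ExpTime-complete, and one minimized concept name suffices for hardness. In contrast, conjunctive path queries without circumscription have PTime data complexity in $\mathcal{EL}$ (Bienvenu, Ortiz, and Šimkus 2015) and coNP data complexity in $\mathcal{ALCI}$ (Jung et al. 2018). Table 1 collects the results. Full proofs follow the references.

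| | $\mathcal{EL}$ to $\mathcal{ZOI}$ | $\mathcal{ELH}^{\mathsf{tr}}$ to $\mathcal{SHOI}$ or $\mathcal{SHOQ}$ | $\mathcal{ELR}$ to $\mathcal{SROI}$ or $\mathcal{SROQ}$ |
|---|---|---|---|
| *Combined*, CQs to UC2RPQs | 2ExpTime† (Thm. 1) | 2ExpTime† (Thm. 1) | 3ExpTime (Thm. 5, 6) |
| *Data*, simple (U)CQs | $\Pi^p_2$† (Thm. 2) | $\Pi^p_2$† (Thm. 2) | $\Pi^p_2$† (Thm. 2) |
| *Data*, all (U)CQs | $\Pi^p_2$† (Thm. 2) | ExpTime (Thm. 3, 4) | ExpTime (Thm. 3, 4) |
| *Data*, CRPQs to UC2RPQs | ExpTime (Thm. 3, 4) | ExpTime (Thm. 3, 4) | ExpTime (Thm. 3, 4) |

*Table 1: Query evaluation on circumscribed KBs. All entries are completeness results. † marks lower bounds taken from Lutz, Manière, and Nolte (2023).*

**Related Work.** Our upper bounds follow the plan of Lutz, Manière, and Nolte (2023): isolate a finite part of the model that decides minimality, unravel the rest, and use mosaics. Bonatti, Lutz, and Wolter (2009) treat satisfiability in circumscribed $\mathcal{ALCIO}$ and $\mathcal{ALCQO}$. Lutz and Manière (2024) prove Tower-completeness for UCQs and the circumscribed guarded fragment, and they decide atomic queries for two-variable logics. Those results cover neither path queries nor CQs with transitive roles or counting. Gogacz et al. (2026) study CQs with transitive roles when a concept must be finite rather than minimal.

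Without circumscription, 2ExpTime bounds for path queries in the $\mathcal Z$ family are due to Calvanese, Eiter, and Ortiz (2009) and Bednarczyk and Rudolph (2019). ExpTime-hard data complexity was known for closed or minimized predicates in logics with relations of higher arity (Benedikt et al. 2016; Lutz and Manière 2024).

## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{EL}$ and $\mathcal{ALCHIO}$ (Baader et al. 2017). A *role* is a role name $r$ or its inverse $r^-$. A KB $\mathcal K=(\mathcal T,\mathcal A)$ consists of a TBox and an ABox. The ABox contains assertions $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. The individuals of $\mathcal K$ form the set $\mathsf{ind}(\mathcal K)$. They belong to every domain and denote themselves.

An *automaton* $\mathfrak A$ is an NFA with one initial state $\iota_{\mathfrak A}$ and one final state $\phi_{\mathfrak A}$, whose transitions are labeled with roles or tests $C?$. A *position* in an interpretation $\mathcal I$ is a pair $(d,s)$ of an element and a state. There is a *move* from $(d,s)$ to $(e,s')$ if there is a transition $(s,r,s')$ with $(d,e)\in r^{\mathcal I}$, or a transition $(s,C?,s')$ with $d=e\in C^{\mathcal I}$. A *run* is a finite, possibly empty sequence of consecutive moves. We put $(d,e)\in\mathfrak A^{\mathcal I}$ if some run leads from $(d,\iota_{\mathfrak A})$ to $(e,\phi_{\mathfrak A})$. Different automata have disjoint state sets.

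The DL $\mathcal{ZOI}$ extends $\mathcal{ALCHIO}$ with concepts $\exists\mathfrak A.C$ and $\exists r.\mathsf{Self}$. It also admits combinations of roles by $\cap,\cup,\setminus$ wherever a role may occur in a TBox.

The DL $\mathcal{SROIQ}$ extends $\mathcal{ALCHIO}$ with a *regular* set of role inclusions (RIs) $r_1\circ\dots\circ r_n\sqsubseteq r$, $n\geq1$. Let $L_r$ be the set of words derivable from $r$ by repeatedly replacing the right side of an RI, or of its inverse, with the left side. A role $r$ is *simple* if all words in $L_r$ have length one. Simple roles may occur in concepts $(\geq n\,r.C)$, $(\leq n\,r.C)$, and $\exists r.\mathsf{Self}$, and in disjointness axioms $r\sqcap r'\sqsubseteq\bot$. We need only one consequence of regularity: an automaton $\mathfrak A_r$ for $L_r$ can be computed in exponential time (Horrocks, Kutz, and Sattler 2006). We omit the universal role throughout, and use these fragments:

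- $\mathcal{SROI}$ has no number restrictions, and $\mathcal{SROQ}$ has no inverse roles.
- $\mathcal{SHOI}$ and $\mathcal{SHOQ}$ further require RIs with $n\geq 2$ to have the form $r\circ r\sqsubseteq r$. Here $\mathfrak A_r$ can be computed in polynomial time, with no regularity assumption.
- $\mathcal{ELR}$ is $\mathcal{EL}$ with a regular set of RIs over role names. In $\mathcal{ELH}^{\mathsf{tr}}$, these have the form $r\sqsubseteq r'$ or $r\circ r\sqsubseteq r$.

A *circumscription pattern* $\mathsf{CP}$ specifies disjoint finite sets $\mathsf M$ and $\mathsf F$ of *minimized* and *fixed* concept names, and a strict partial order $\prec$ on $\mathsf M$. We write $\mathcal J<_{\mathsf{CP}}\mathcal I$ if

1. $\mathcal J$ and $\mathcal I$ have the same domain and agree on $\mathsf F$;
2. whenever $A\in\mathsf M$ and $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $A'\prec A$ has $A'^{\mathcal J}\subsetneq A'^{\mathcal I}$;
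3. some $A\in\mathsf M$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$, with $\mathcal J$ and $\mathcal I$ agreeing on all $A'\prec A$.

A model $\mathcal I$ of $\mathcal K$ is *minimal* if $\mathcal K$ has no model $\mathcal J<_{\mathsf{CP}}\mathcal I$.

A *C2RPQ* is a conjunction of atoms $\mathfrak A(x,y)$ in which some variables are existentially quantified. Its tests use concept names or $\top$. A *CRPQ* uses no inverse roles, and a *CQ* has only atoms $r(x,y)$ and $A(x)$, the latter read as $A?(x,x)$. *UC2RPQs* and *UCQs* are the corresponding unions. A UCQ is *simple* if it uses only simple roles, which is always the case in $\mathcal{ZOI}$.

*Evaluation* asks whether $\mathsf{Circ}_{\mathsf{CP}}(\mathcal K)\models q(\bar a)$, that is, whether $q(\bar a)$ holds in all minimal models of $\mathcal K$. In data complexity, $\mathcal T$, $\mathsf{CP}$, and $q$ are fixed, and hardness means hardness for some choice of them.

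We assume that queries are Boolean, since an answer can be marked in the ABox and the query by fresh concept names. ABox symbols that do not occur in $\mathcal T$, $\mathsf{CP}$, or $q$ can be merged into one dummy concept name and one dummy role name. In data complexity, the number of symbols is thus constant.

**Example 1.** Let $\mathsf{hasPart}$ be transitive, and take the inclusions
$$\mathsf{Aircraft}\sqsubseteq\exists\mathsf{hasPart}.\mathsf{Engine},\qquad \mathsf{Engine}\sqsubseteq\exists\mathsf{hasPart}.\exists\mathsf{madeBy}.\mathsf{Supplier}.$$
The ABox lists two aircraft and one supplier. If $\mathsf{Supplier}$ is minimized, it follows that the two aircraft have parts from a common supplier. So a query can compare anonymous elements through the named elements that they must point to. Our lower bounds exploit this.

## 3 Between $\mathcal{ZOI}$, $\mathcal{SHOI}$, $\mathcal{SHOQ}$ and $\mathcal{EL}$

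We treat all DLs at once by translating them into one normal form. The translation also applies to $\mathcal{SROI}$ and $\mathcal{SROQ}$, at exponential cost in the TBox.

### 3.1 Fundamental Observations

A *basic concept* is a concept name, a nominal, or $\exists r.\mathsf{Self}$ with $r$ a role name. A TBox is in *normal form* if its axioms have the following shapes, where $A,A'$ are concept names:

- (N1) $C_1\sqcap\dots\sqcap C_i\sqsubseteq C'_1\sqcup\dots\sqcup C'_j$ for basic concepts, with $i,j\geq0$;
- (N2) $r_1\sqcap\dots\sqcap r_i\sqsubseteq r'_1\sqcup\dots\sqcup r'_j$ for roles, with $i\geq1$ and $j\geq0$;
- (N3) $A\sqsubseteq\forall r.A'$;
- (N4) $A\sqsubseteq(\geq n\,r.A')$;
- (N5) $A\sqsubseteq(\leq n\,r.A')$;
- (N6) $A\sqsubseteq\exists\mathfrak A.\top$, where tests use concept names or $\top$.

Such a TBox is *separated* if some role names can be declared *counted*, and their inverses *cocounted*, so that:

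- (S1) roles in (N5) are counted, roles in (N4) are not cocounted, and roles in (N6) are neither counted nor cocounted;
- (S2) if the right side of an axiom (N2) contains a counted role, then so does the left side, and likewise for cocounted roles.

**Lemma 1.** *A $\mathcal{ZOI}$, $\mathcal{SROI}$, or $\mathcal{SROQ}$ TBox $\mathcal T$ and a UC2RPQ $q$ can be converted into a separated TBox $\mathcal T'$ and a UC2RPQ $q'$ such that $\mathsf{Circ}_{\mathsf{CP}}(\mathcal T,\mathcal A)\models q$ iff $\mathsf{Circ}_{\mathsf{CP}}(\mathcal T',\mathcal A)\models q'$, whenever $\mathcal A$ and $\mathsf{CP}$ avoid the fresh symbols. Only the automata of $q$ change, and $q'=q$ if $q$ is a simple UCQ. The conversion takes exponential time, and polynomial time for $\mathcal{ZOI}$, $\mathcal{SHOI}$, and $\mathcal{SHOQ}$.*

Fix $\mathsf{CP}$, $q$, and $\mathcal K=(\mathcal T,\mathcal A)$ with $\mathcal T$ separated. Let $\Sigma$ be the set of concept and role names in them, and $Q$ the set of automaton states in $\mathcal T$. A *type* is a set of basic concepts over $\Sigma$ and $\mathsf{ind}(\mathcal K)$ with at most one nominal. Let $N$ be $1+|Q|$ plus the sum of the numbers in the axioms (N4). Put
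$$\theta=(|\mathsf{ind}(\mathcal K)|+1)\,2^{|\Sigma|},\qquad m=4\theta N^3,\qquad\beta=\theta^2m.$$
There are $\theta$ types. The number $\beta$ is at most exponential in the input size, and it is polynomial in data complexity.

A *typed set* $(V,\tau)$ is a nonempty set $V\supseteq\mathsf{ind}(\mathcal K)$ with a type $\tau(v)$ for each $v$, such that $\{a\}\in\tau(v)$ iff $v=a$. Every interpretation $\mathcal I$ has a typed set $(\Delta^{\mathcal I},\mathsf{tp}_{\mathcal I})$. The relation $<_{\mathsf{CP}}$ depends only on typed sets, so we also apply it to them.

For a type $t$, let $\mathsf{loop}(t)=\{r,r^-\mid\exists r.\mathsf{Self}\in t\}$. For a set $\rho$ of roles over $\Sigma$, let $\rho^-$ be the set of their inverses. A triple $(t,\rho,t')$ is *admissible* if both it and $(t',\rho^-,t)$ satisfy the following:

- $\rho$ satisfies all axioms (N2), read as propositional clauses;
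- if $A\sqsubseteq\forall r.A'\in\mathcal T$, $A\in t$, and $r\in\rho$, then $A'\in t'$.

We represent models by graphs that record which element needs which edge, and for what purpose.

**Definition 1.** A *graph* is a typed set $(V,\tau)$ with a rank function $\mathsf{rk}:V\times Q\to\mathbb N\cup\{\infty\}$ and a multiset of directed *arcs*. Each arc has a *label*, which is a set of roles over $\Sigma$, and a *tag* from $Q\cup\{0\}$. Arcs with tag $0$ are *plain*. A node $v$ of type $t$ is *correct* if the following hold.

1. The type $t$ satisfies (N1), and $(t,\mathsf{loop}(t),t)$ is admissible. So is $(t,\rho,\tau(w))$ for every arc from $v$ to $w$ with label $\rho$.
2. For each axiom (N4) or (N5) with $A\in t$, the following number is at least $n$ or at most $n$, respectively: the number of plain arcs from $v$ with $r$ in the label and $A'$ in the type of the target, plus one if $r\in\mathsf{loop}(t)$ and $A'\in t$.
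3. For each axiom (N6) with $A\in t$, $\mathsf{rk}(v,\iota_{\mathfrak A})$ is finite.
4. If $\mathsf{rk}(v,s)$ is finite and $s$ is not final, then there are a transition $(s,\sigma,s')$ and a node $w$ with $\mathsf{rk}(w,s')<\mathsf{rk}(v,s)$ such that either
   - $w=v$, and $\sigma$ is in $\mathsf{loop}(t)$ or is a test satisfied by $t$; or
   - some arc from $v$ to $w$ has tag $s'$ and has $\sigma$ in its label.
5. If $A(v)\in\mathcal A$, then $A\in t$. If $r(v,v)\in\mathcal A$, then $r\in\mathsf{loop}(t)$. If $r(v,b)\in\mathcal A$ with $b\neq v$, then some plain arc from $v$ to $b$ has $r$ in its label.

In a *witness graph*, all nodes are correct. A graph is *proper* if no arc leads from a node to itself and, for all $v\neq w$, the arcs from $v$ to $w$ share one label $\rho$, at most one of them is plain, and the arcs from $w$ to $v$ have label $\rho^-$.

A graph $G$ defines an interpretation $\mathcal I_G$ with domain $V$. Concept names and loops are given by $\tau$. An arc from $v$ to $w$ makes each role $r$ in its label hold from $v$ to $w$, unless $r$ is cocounted, or $r$ is counted and the arc is not plain.

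**Lemma 2.**

*(a) If $G$ is a proper witness graph, then $\mathcal I_G$ is a model of $\mathcal K$ with the same typed set.*

*(b) The typed set of any model $\mathcal I$ of $\mathcal K$ carries a proper witness graph $G_{\mathcal I}$ in which arcs from $d$ to $e$ are labeled with the roles that hold from $d$ to $e$ in $\mathcal I$. Apart from plain arcs between individuals, at most $N$ arcs leave each node.*

Definition 1 directly gives the following, which we refer to as $(\star)$.

> Correctness is preserved when an arc with tag $s$ is redirected to a node of the same type whose rank for $s$ is not larger. For $s=0$, any node of the same type will do. A fresh node that copies the type, ranks, and outgoing arcs of a correct non-individual is correct. Finite ranks may be renumbered in any order-preserving way.

An element of a set of nodes is *$s$-best* if its rank for $s$ is least in that set. Every element is $0$-best.

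Two typed sets are *similar* if every type has the same number of instances in both, or at least $m$ instances in both.

**Lemma 3 (Resizing Lemma).** *Every typed set that is similar to the typed set of a model of $\mathcal K$ is itself the typed set of a model of $\mathcal K$.*

The proof redirects arcs into a bounded pool of best elements. It adapts the court and the three-level cycle of Grädel, Kolaitis, and Vardi (1997), a construction that Lutz and Manière (2024) reworked for circumscribed two-variable logic. Here we must also preserve number restrictions and the termination of runs.

A *base* is a typed set $B$ in which each type has at most $\theta m$ instances, so $|B|\leq\beta$. Types with exactly $\theta m$ instances are *full*. A typed set, or an interpretation, *extends* $B$ if it contains $B$ with the same types and all its other elements have full types. Every model extends some base. We call $B$ *minimal* if $\mathcal K$ has no model $\mathcal J<_{\mathsf{CP}}B$. The next lemma takes the place of the Core Lemma of Lutz, Manière, and Nolte (2023).

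**Lemma 4.** *A model of $\mathcal K$ that extends a base $B$ is minimal iff $B$ is minimal.*

### 3.2 Combined complexity

**Theorem 1.** *UC2RPQ evaluation on circumscribed $\mathcal{ZOI}$, $\mathcal{SHOI}$, and $\mathcal{SHOQ}$ KBs is 2ExpTime-complete in combined complexity.*

Hardness holds for CQs on $\mathcal{EL}$ (Lutz, Manière, and Nolte 2023, Theorem 2). For the upper bound, Lemma 4 leaves us with one task: given a base $B$, decide whether some model of $\mathcal K$ extends $B$ and does not satisfy $q$.

We assemble such a model from mosaics, each of which contains $B$. A path may enter and leave a mosaic arbitrarily often, so we record both partial matches and summaries of runs. An atom of a disjunct $p$ of $q$ is *cut* by a set $Y$ of variables if exactly one of its ends is in $Y$. There are two kinds of *facts*, both using the states of $q$.

- A *run fact* is a pair $(\pi,\pi')$ of positions. It is *true* in $\mathcal I$ if a run leads from $\pi$ to $\pi'$.
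- A *match fact* is a triple $(p,Y,\mu)$, where $\emptyset\neq Y\subseteq\mathsf{var}(p)$ and $\mu$ assigns a position to each atom cut by $Y$. It is *true* in $\mathcal I$ if there is an $h:Y\to\Delta^{\mathcal I}$ such that every atom $\alpha=\mathfrak A(x,y)$ with an end in $Y$ has a run from $\pi$ to $\pi'$. Here $\pi$ is $(h(x),\iota_{\mathfrak A})$ if $x\in Y$ and $\mu(\alpha)$ otherwise, and $\pi'$ is $(h(y),\phi_{\mathfrak A})$ if $y\in Y$ and $\mu(\alpha)$ otherwise. The fact is *complete* if $Y=\mathsf{var}(p)$.

A fact is *over* a set $X$ if it mentions only elements of $X$. A set $\Phi$ of facts over $\Delta^{\mathcal J}$ is *saturated* for $\mathcal J$ if it is closed under these rules.

- (F1) Its run facts form a reflexive and transitive relation that contains all moves in $\mathcal J$.
- (F2) Let $x\in\mathsf{var}(p)$ and $d\in\Delta^{\mathcal J}$, with $((d,\iota_{\mathfrak A}),(d,\phi_{\mathfrak A}))\in\Phi$ for all atoms $\mathfrak A(x,x)$ of $p$. Then $(p,\{x\},\mu)\in\Phi$, where $\mu$ sends cut atoms $\mathfrak A(x,y)$ to $(d,\iota_{\mathfrak A})$ and cut atoms $\mathfrak A(y,x)$ to $(d,\phi_{\mathfrak A})$.
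- (F3) In $(p,Y,\mu)\in\Phi$, the value $\mu(\alpha)$ may be replaced by $\pi$ if $\alpha$ starts in $Y$ and $(\mu(\alpha),\pi)\in\Phi$, or if $\alpha$ ends in $Y$ and $(\pi,\mu(\alpha))\in\Phi$.
- (F4) Let $(p,Y_1,\mu_1),(p,Y_2,\mu_2)\in\Phi$, where $Y_1\cap Y_2=\emptyset$ and $\mu_1,\mu_2$ agree wherever both are defined. Then $(p,Y_1\cup Y_2,\mu)\in\Phi$, where $\mu$ restricts $\mu_1\cup\mu_2$ to the atoms cut by $Y_1\cup Y_2$.

The rules preserve truth. Hence, for a homomorphism from $\mathcal J$ to $\mathcal I$, the facts whose images are true in $\mathcal I$ form a saturated set for $\mathcal J$.

**Definition 2.** A *mosaic* is a proper graph $H$ together with a set $\Phi$ that is saturated for $\mathcal I_H$ and contains no complete fact. We require:

1. The nodes are those of $B$, with their types, and some of $0,\dots,N|B|$, with full types.
2. The *inner* nodes are either those of $B$ (a *root mosaic*) or the node $0$ alone. Inner nodes are correct. The other nodes outside $B$ are *leaves*.
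3. Every arc leads from an inner node to $B$ or to a leaf, or from a leaf to $B$.
4. At most $N+|B|$ arcs leave each node, and all finite ranks are at most $R$, defined below.

The *color* of a node $v\notin B$ consists of its type, its arcs to $B$, and the facts of $\Phi$ over $B\cup\{v\}$. Its *port* consists of its color and the ranks on $B\cup\{v\}$. In both, $v$ is renamed to $0$. We put $R=N(|B|+\kappa N)$, where $\kappa$ is the number of possible colors.

Starting from all mosaics, we repeatedly eliminate any mosaic with a leaf whose port is not the port of $0$ in some remaining non-root mosaic.

**Lemma 5.** *Some model of $\mathcal K$ extends $B$ and does not satisfy $q$ iff a root mosaic survives the elimination.*

Let $k$ bound the number of atoms in each disjunct of $q$. There are $(\beta|q|)^{O(k)}$ facts over the nodes of a mosaic, and $2^{\beta^{O(1)}}$ ways to choose types and arcs. So $\kappa$, $R$, and the number of mosaics are all bounded by $2^{(\beta|q|)^{O(k)}}$. There are $2^{\beta^{O(1)}}$ bases up to renaming. We test each for minimality by trying all $2^{\beta^{O(1)}}$ interpretations of $\Sigma$ on it. Lemmas 4 and 5 give the following.

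**Proposition 1.** *For separated TBoxes, $\mathsf{Circ}_{\mathsf{CP}}(\mathcal K)\models q$ can be decided in time $2^{(\beta|q|)^{O(k)}}$ times a polynomial in the input size.*

With Lemma 1, this proves Theorem 1.

### 3.3 Data complexity

We start with the queries for which the $\Pi^p_2$ bound survives.

**Theorem 2.** *Evaluating simple UCQs on circumscribed $\mathcal{ZOI}$, $\mathcal{SROI}$, and $\mathcal{SROQ}$ KBs is $\Pi^p_2$-complete in data complexity.*

Hardness holds for queries $A(x)$ on $\mathcal{EL}$ (Lutz, Manière, and Nolte 2023, Theorem 4). For the upper bound, we guess a small graph and unravel it.

Let $G$ be a graph whose typed set extends $B$, and let $\alpha$ be an arc with target outside $B$. The nodes of the *tree of $\alpha$* are the paths in $G$ that start with $\alpha$ and use only arcs with targets outside $B$. A path that ends in $v$ has the type and ranks of $v$. It has a copy of each arc $\alpha'$ that leaves $v$. The copy keeps its target if that is in $B$, and otherwise leads to the extension of the path by $\alpha'$.

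The *unraveling* $U(G)$ consists of $B$, the arcs inside $B$, and the trees of all arcs $\alpha$ that leave $B$, each attached by a copy of $\alpha$. Let $\ell$ bound the number of variables in each CQ of $q$. To obtain $U_\ell(G)$, add unattached trees for all other arcs with target outside $B$, and truncate all trees to paths of at most $\ell$ arcs.

We call $G$ a *certificate* for $B$ if it is a witness graph, at most $N$ arcs leave each node outside $B$, $U_\ell(G)$ is proper, and $\mathcal I_{U_\ell(G)}\not\models q$.

**Lemma 6.** *Let $q$ be a UCQ. Some model of $\mathcal K$ extends $B$ and does not satisfy $q$ iff $B$ has a certificate. For fixed $\mathcal T$, $\mathsf{CP}$, and $q$, the certificate can be chosen of size polynomial in $|\mathcal A|$.*

To refute entailment, apply Lemma 1 and guess a base and a certificate. Since $N$ and $\ell$ are constant, the certificate can be checked in polynomial time. Minimality of the base is a coNP test. By Lemmas 4 and 6, this proves Theorem 2.

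For arbitrary queries, Lemma 1 and Proposition 1 apply with $\beta$ polynomial and $k$ constant.

**Theorem 3.** *UC2RPQ evaluation on circumscribed $\mathcal{ZOI}$, $\mathcal{SROI}$, and $\mathcal{SROQ}$ KBs is in ExpTime in data complexity.*

This bound is tight even for very weak logics.

**Theorem 4.** *The following are ExpTime-hard in data complexity, with one minimized concept name and no fixed ones:*

1. *CQ evaluation on circumscribed $\mathcal{ELH}^{\mathsf{tr}}$ KBs with one transitivity axiom and one other RI;*
2. *CRPQ evaluation on circumscribed $\mathcal{EL}$ KBs.*

The TBox generates the computation tree of an alternating Turing machine, with one anonymous element per tape cell. As in Eiter et al. (2009), the query compares consecutive configurations. The ABox lists the tape positions. Minimization makes this list behave like a closed predicate (Ngo, Ortiz, and Šimkus 2016), so every cell points to a listed position. A fixed query can then identify corresponding cells by one shared variable, however long the tape is.

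## 4 Between $\mathcal{SROI}$, $\mathcal{SROQ}$ and $\mathcal{ELR}$

Theorems 2 to 4 already settle the data complexity of these DLs. In combined complexity, Lemma 1 makes $\beta$ at most doubly exponential and $|q|$ at most exponential, and it leaves $k$ unchanged. Proposition 1 gives the following.

**Theorem 5.** *UC2RPQ evaluation on circumscribed $\mathcal{SROI}$ and $\mathcal{SROQ}$ KBs is in 3ExpTime in combined complexity.*

The additional exponential cannot be avoided.

**Theorem 6.** *CQ evaluation on circumscribed $\mathcal{ELR}$ KBs is 3ExpTime-hard in combined complexity. This holds with three linearly ordered minimized concept names and no fixed ones.*

We reuse the reduction for Theorem 4, but let the TBox generate the tape positions. A counter in the style of Kazakov (2008) forces doubly exponentially many of them. Minimization ensures that no position is represented twice, so the query can still compare positions by identity. Disjunction is simulated by choosing an instance of a minimized concept name, as in Lutz, Manière, and Nolte (2023).

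## 5 Conclusion

Under circumscription, the 2ExpTime bound for query evaluation extends to path queries, transitive roles, and counting without inverses, while regular role chains add one exponential. In data complexity, both path queries and non-simple roles cause a jump from $\Pi^p_2$ to ExpTime.

Our method does not cover the unrestricted combination of inverses and counting. It can force two types to have equally many instances, which refutes Lemma 3. We also leave open whether Theorem 1 holds for $\mathcal{ZOQ}$, where existential path restrictions may use counted roles. Two further questions are whether Theorem 4(1) needs the RI between distinct roles, and whether Theorem 6 needs preferences.

## A Proofs for Section 3.1

**Proof of Lemma 1.** A transformation preserves circumscribed entailment if every model on either side has a counterpart on the other side with the same domain, the same extensions of $\mathsf M\cup\mathsf F$, and the same truth value of the query. We apply three such steps.

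*Step 1: naming.* Replace each combination of roles by a fresh role name, defined by axioms (N2). For example, $r\equiv r_1\setminus r_2$ is expressed by $r\sqsubseteq r_1$, $r\sqcap r_2\sqsubseteq\bot$, and $r_1\sqsubseteq r\sqcup r_2$.

Introduce complementary fresh names $X_C$ and $X_{\neg C}$ for each subconcept $C$, including those in tests. Boolean operators, basic concepts, and concept inclusions are handled by (N1). We read at-most restrictions as negated at-least restrictions. The remaining cases are:

- for $C=\exists r.D$, use $X_C\sqsubseteq(\geq1\,r.X_D)$ and $X_{\neg C}\sqsubseteq\forall r.X_{\neg D}$;
- for $C=(\geq n\,r.D)$ with $n\geq1$, use $X_C\sqsubseteq(\geq n\,r.X_D)$ and $X_{\neg C}\sqsubseteq(\leq n{-}1\,r.X_D)$;
- for $C=\exists\mathfrak A.D$, use $X_C\sqsubseteq\exists\mathfrak A'.\top$ and $X_{\neg C}\sqsubseteq\forall\mathfrak A.X_{\neg D}$, where $\mathfrak A'$ appends the test $X_D?$ to $\mathfrak A$.

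This is a definitional extension.

*Step 2: chains.* Delete all RIs with $n\geq2$. For each non-simple role $r$, replace $\forall r$ by $\forall\mathfrak A_r$, and replace each $r$-transition in $q$ by a copy of $\mathfrak A_r$.

A model of the old TBox has $r^{\mathcal I}=\mathfrak A_r^{\mathcal I}$ and is its own counterpart. Given a model $\mathcal I$ of the new TBox, reinterpret every role $r$ as $\mathfrak A_r^{\mathcal I}$. The result satisfies all RIs and the old universal restrictions. Roles only grow and simple roles are unchanged, so it also satisfies the other axioms and the ABox. It satisfies the old query iff $\mathcal I$ satisfies the new one.

*Step 3: universal restrictions.* Replace each $A\sqsubseteq\forall\mathfrak A.A'$ using fresh names $Z_s$ for its states. Take $A\sqsubseteq Z_{\iota_{\mathfrak A}}$ and $Z_{\phi_{\mathfrak A}}\sqsubseteq A'$, together with $Z_s\sqsubseteq\forall r.Z_{s'}$ for transitions $(s,r,s')$ and $Z_s\sqcap C\sqsubseteq Z_{s'}$ for transitions $(s,C?,s')$. These axioms imply the old one. Conversely, interpret $Z_s$ as the set of elements reached in state $s$ by runs that start at an instance of $A$ in state $\iota_{\mathfrak A}$.

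For $\mathcal{ZOI}$ and $\mathcal{SROI}$ there are no axioms (N5), and we declare no role counted. For $\mathcal{SROQ}$ the TBox has neither inverse roles nor axioms (N6), and we declare all role names counted. In both cases it is separated. ∎

**Proof of Lemma 2.** (a) Admissibility of $(t,\rho,t')$ is preserved by deleting all counted roles from $\rho$. Indeed, suppose that the left side of an axiom (N2) survives the deletion. By (S2), its right side has no counted role, so the axiom is still satisfied. In $\rho^-$ the cocounted roles are deleted, and the same argument applies. The condition for (N3) is preserved by any deletion. Symmetrically, we may delete all cocounted roles from $\rho$.

Let $v\neq w$ be joined by arcs, with common label $\rho$ when read from $v$ to $w$. The roles that hold from $v$ to $w$ in $\mathcal I_G$ arise from $\rho$ by such deletions. Pairs without arcs satisfy (N2) because left sides are nonempty. So Condition 1 gives (N1) to (N3).

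For counted $r$, the $r$-successors of $v$ other than $v$ are exactly the targets of its plain arcs with $r$ in the label. For any $r$ that is not cocounted, they include these targets. The targets are distinct, so Condition 2 and (S1) give (N4) and (N5). Conditions 3 and 4 and (S1) give (N6) by induction on ranks. Condition 5 gives the ABox.

(b) Let $\mathsf{rk}(d,s)$ be the length of a shortest run from $(d,s)$ to a final state. For each $d$ and each axiom (N4) that applies to it, choose $n$ witnesses. Add one plain arc from $d$ to each $e\neq d$ that is a chosen witness or occurs in an assertion $r(d,e)$. For each $s$ with $0<\mathsf{rk}(d,s)<\infty$, take the first move of a shortest run, say to $(e,s')$. If $e\neq d$, add an arc from $d$ to $e$ with tag $s'$. Label all arcs as in the statement. The graph is proper, and all conditions are inherited from $\mathcal I$. ∎

**Proof of Lemma 3.** Let $(V,\tau)$ be similar to the typed set of a model $\mathcal I$, and consider $G_{\mathcal I}$. Call a type and its instances *heavy* if it has at least $m$ instances in $\mathcal I$, and *light* otherwise. Individuals are light.

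For each heavy type $t$ and each tag $s$, choose an $s$-best instance $e_{t,s}$ of $t$. Let $C$ be the set of light targets of arcs that leave some $e_{t,s}$. Let $D$ be the set of heavy targets of arcs that leave a node of $C$. There are at most $N$ tags, so $|C|\leq\theta N^2$ and $|D|\leq\theta N^3$.

Since $m\geq\theta N^3+3N^2$, we may rename the non-individuals of $V$ so that $V$ consists of:

- *old* nodes, namely the light elements of $\mathcal I$ and those of $D$, with their types;
- *pool* nodes $(t,s,i,j)$ of type $t$, for all heavy $t$, tags $s$, $i\in\mathbb Z_3$, and $1\leq j\leq N$;
- some number of *spare* nodes of heavy types.

The *prototype* of an old node is the node itself, that of $(t,s,i,j)$ is $e_{t,s}$, and that of a spare node of type $t$ is $e_{t,0}$. The *level* of $(t,s,i,j)$ is $i$. All other nodes have level $0$.

Each node $v$ receives the ranks of its prototype and a copy of each arc that leaves the prototype. The copy keeps its target if the target is light or $v\in C$. Otherwise, let it be the $j$-th arc with a heavy target, let $s$ be its tag, and let $t$ be the type of its target. We redirect it to $(t,s,\mathsf{level}(v)+1,j)$. By $(\star)$, this gives a witness graph.

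To see that it is proper, take an arc from $v$ to $w$. The node $w$ is not spare, which leaves three cases.

- Both nodes are old. Then all arcs between them are arcs of $G_{\mathcal I}$.
- Only $w$ is old. Then $w\in C$, so all arcs from $w$ have old targets. The arcs from $v$ to $w$ are copies of those from the prototype of $v$ to $w$.
- The node $w$ is a pool node. The index $j$ makes this the only arc from $v$ to $w$. Also $v\notin C$, and $v\neq w$ since their levels differ. Arcs from $w$ lead to $C$ or to level $\mathsf{level}(v)+2$, so none leads to $v$.

Lemma 2(a) yields the required model. ∎

**Proof of Lemma 4.** For two typed sets on the same domain, $<_{\mathsf{CP}}$ depends only on which pairs of types are realized, where $d$ realizes the pair of its two types. Let $\mathcal I$ be a model that extends $B$.

Suppose that $\mathcal J<_{\mathsf{CP}}\mathcal I$ is a model. For each pair $(t,t')$, select $m$ elements with type $t$ in $\mathcal I$ and type $t'$ in $\mathcal J$, or all of them if there are fewer. For each $t$, this selects at most $\theta m$ elements. Select further elements until each $t$ has as many selected instances in $\mathcal I$ as it has instances in $B$.

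With the types from $\mathcal I$, the selected set is $B$ up to renaming non-individuals. With the types from $\mathcal J$, it is similar to the typed set of $\mathcal J$: for each $t'$, we selected either all instances or at least $m$. By Lemma 3, it is the typed set of a model $\mathcal J'$. The realized pairs are unchanged, so $\mathcal J'<_{\mathsf{CP}}B$.

Conversely, suppose that $\mathcal J<_{\mathsf{CP}}B$ is a model. Among the $\theta m$ instances in $B$ of a full type $t$, at least $m$ share a type $t'$ in $\mathcal J$. Extend $\mathsf{tp}_{\mathcal J}$ to $\Delta^{\mathcal I}$ by giving type $t'$ to all instances of $t$ outside $B$. The result is similar to the typed set of $\mathcal J$, and no new pair is realized. Lemma 3 gives a model $\mathcal J'<_{\mathsf{CP}}\mathcal I$. ∎

## B Proofs for Section 3.2

**Proof of Lemma 5.** "⇒". Let $\mathcal I$ be such a model, and consider $G_{\mathcal I}$. Define the color of $d\notin B$ as in a mosaic, using the facts that are true in $\mathcal I$. For each realized color $\chi$ and each tag $s$, choose an $s$-best element $e_{\chi,s}$ of color $\chi$.

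We build a root mosaic, and for each $e_{\chi,s}$ a mosaic in which node $0$ stands for $e_{\chi,s}$. Nodes of $B$ stand for themselves. These nodes keep their types and ranks, and inner nodes keep their arcs to $B$.

Each arc from an inner node to some $e\notin B$ is redirected to its own fresh leaf, which stands for $e$. The leaf receives the type of $e$ and the arcs from $e$ to $B$. It receives the ranks of $e_{\chi',s'}$, where $\chi'$ is the color of $e$ and $s'$ is the tag of the arc.

These graphs are proper because $G_{\mathcal I}$ is, and inner nodes are correct by $(\star)$. All ranks come from $B$ and the at most $\kappa N$ chosen elements. A single renumbering thus makes all finite ranks at most $R$.

Sending each node to the element it stands for is a homomorphism to $\mathcal I$. Let $\Phi$ consist of the facts whose images are true. It is saturated, and it has no complete fact because $\mathcal I\not\models q$. The leaf described above has the same port as node $0$ in the mosaic for $e_{\chi',s'}$. Hence none of these mosaics is ever eliminated.

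"⇐". Start with a surviving root mosaic. For each leaf, attach a fresh copy of a surviving non-root mosaic with matching port, identifying its node $0$ with the leaf and sharing $B$. Repeating this gives a possibly infinite tree of mosaics.

Every node is inner in exactly one of them. Let $G$ be the graph in which each node has the outgoing arcs from that mosaic. Ports ensure that types and ranks agree, so $G$ is a witness graph.

All arcs between two nodes of $G$ occur together in one mosaic. For two nodes of $B$, this is the root mosaic. For $v\notin B$ and a node of $B$, it is the mosaic in which $v$ is a leaf, since ports record the arcs to $B$. For two adjacent nodes outside $B$, it is the mosaic in which one is inner and the other is a leaf. So $G$ is proper, and $\mathcal I_G$ is a model of $\mathcal K$ that extends $B$.

It remains to show $\mathcal I_G\not\models q$. For a vertex $u$ of the tree, let $X_u$ be the set of nodes of its mosaic, called its *bag*, and $\Phi_u$ its set of facts. By construction:

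- (i) the vertices whose bags contain a given node form a connected subtree;
- (ii) $\Phi_u$ and $\Phi_{u'}$ contain the same facts over $X_u\cap X_{u'}$;
- (iii) every move in $\mathcal I_G$ belongs to some $\Phi_u$.

**Claim 1.** *Every run fact over $X_u$ that is true in $\mathcal I_G$ belongs to $\Phi_u$.*

We use induction on the length of the run, for all $u$ at once. Lengths zero and one are covered by (F1), (ii), and (iii).

For a longer run, let $S$ be the set of vertices whose bag contains the element of some interior position. By (i) and (iii), $S$ is connected. Let $u^*$ be the vertex of $S$ nearest to $u$. The first element of the run lies in $X_u$ and, by (iii), in the bag of a vertex of $S$. By (i), it lies in $X_{u^*}$. The same holds for the last element.

Split the run at an interior position whose element is in $X_{u^*}$. The induction hypothesis and (F1) put the fact in $\Phi_{u^*}$, and (ii) puts it in $\Phi_u$. This proves the claim.

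Now suppose that $h$ is a match of a disjunct $p$ in $\mathcal I_G$, and fix a witnessing run for each atom. Let $D_u$ be the set of nodes that occur only in bags of the subtree rooted at $u$. Put $Y_u=h^{-1}(D_u)$.

**Claim 2.** *Let $Y_u\neq\emptyset$, and let $\mu$ assign to each atom cut by $Y_u$ a position on its run whose element is in $X_u$. Then $(p,Y_u,\mu)\in\Phi_u$.*

Only finitely many $Y_u$ are nonempty, so we can argue bottom-up. Partition $Y_u$ into *parts*: the singletons $\{x\}$ with $h(x)\in X_u$, and the nonempty sets $Y_{u'}$ for children $u'$ of $u$.

Consider an atom cut by $Y_{u'}$, and follow its run from the end that lies in $D_{u'}$. Call the first position outside $D_{u'}$ its *exit*. By (i) and (iii), the element of the exit lies in $X_{u'}\cap X_u$. No position met before it has its element in $X_u$.

So every atom cut by some part has a position on its run with element in $X_u$. Extend $\mu$ to a choice $\nu$ of one such position for each of these atoms. For each part $Y$, we show that $\Phi_u$ contains $(p,Y,\nu_Y)$, where $\nu_Y$ restricts $\nu$ to the atoms cut by $Y$.

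- For a singleton, this follows from (F2), (F3), and Claim 1.
- For $Y_{u'}$, the induction hypothesis puts the fact that uses the exits in $\Phi_{u'}$. By (ii) it is in $\Phi_u$. Then (F3) and Claim 1 move each exit to the position chosen by $\nu$.

Rule (F4) joins the parts, which proves the claim.

At the root, $Y_u=\mathsf{var}(p)$. So the root mosaic contains a complete fact, a contradiction. ∎

## C Proofs for Section 3.3

**Proof of Lemma 6.** "⇐". Let $G$ be a certificate. By $(\star)$, $U(G)$ is a witness graph. It is also proper. Two of its nodes outside $B$ are joined by at most one arc. The arcs inside $B$ occur in $U_\ell(G)$. The arcs between $B$ and a path with last arc $\alpha$ occur in $U_\ell(G)$ at the root of the tree of $\alpha$. So $\mathcal I_{U(G)}$ is a model that extends $B$.

Suppose that a CQ of $q$ has a match in it. Consider a connected component of the subquery induced by the variables mapped outside $B$. Its image is a connected set of at most $\ell$ nodes in one tree. Let $\alpha$ be the last arc of the topmost of these nodes. Deleting the common prefix before this arc moves the image into the tree of $\alpha$ in $U_\ell(G)$. This preserves types, edges within the image, and edges to and from $B$. Doing so for every component gives a match in $\mathcal I_{U_\ell(G)}$, a contradiction.

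"⇒". Let $\mathcal I$ be such a model. For a node $d\notin B$ of $G_{\mathcal I}$, let $\lambda_0(d)$ consist of its type and its arcs to $B$. Let $\lambda_{i+1}(d)$ consist of $\lambda_0(d)$ and the multiset of triples $(\text{label},\text{tag},\lambda_i(e))$ for its arcs to nodes $e\notin B$. Note that $\lambda_{i+1}$ determines $\lambda_i$. A value of $\lambda_\ell$ is a tree of constant size that mentions types and elements of $B$, so there are polynomially many values.

For each realized value $\chi$ and each tag $s$, choose an $s$-best node $e_{\chi,s}$ with that value. Let $G$ consist of $B$ and the chosen nodes. They keep their arcs, but an arc with tag $s$ and target $e\notin B$ is redirected to $e_{\lambda_\ell(e),s}$. By $(\star)$, $G$ is a witness graph. After renumbering ranks, it has polynomial size.

By induction on $i\leq\ell$, every chosen node has the same value of $\lambda_i$ in $G$ as in $G_{\mathcal I}$. We can therefore map $U_\ell(G)$ to $G_{\mathcal I}$ as follows. Fix $B$, send the root of the tree of $\alpha$ to the original target of $\alpha$, and continue downwards by matching the multisets of triples. This map preserves types, and it sends the arcs leaving a node to distinct arcs with the same labels and tags. Hence $U_\ell(G)$ is proper and $\mathcal I_{U_\ell(G)}$ maps homomorphically to $\mathcal I$. So $G$ is a certificate. ∎

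### A common reduction for Theorems 4 and 6

Alternating Turing machines with polynomial space capture ExpTime, and those with doubly exponential space capture 3ExpTime (Chandra, Kozen, and Stockmeyer 1981). Both classes are closed under complement. Fix such a machine $\mathfrak M$, with configurations written as words over an alphabet $\Gamma$ of tape symbols and state-symbol pairs. We make the following standard assumptions.

- Every configuration has a $0$-successor and a $1$-successor. All computations reach a halting configuration, which is its own successor.
- The blank $\square$ is never written, so it is followed only by blanks.
- For an input $w$ and a sufficiently large number $W$, all reachable configurations can be written with length $W-1$. They start with $\triangleright$ and end with $\square$.

There are functions $\delta_b:\Gamma^3\to\Gamma$ such that, for $2\leq i\leq W-2$, symbol $i$ of the $b$-successor is $\delta_b$ applied to symbols $i-1,i,i+1$.

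A *row* is a configuration followed by an *end symbol* $S$, which is a nonempty subset of $\{0,1\}$. Let $\Omega$ be $\Gamma$ together with the end symbols. Then $\mathfrak M$ accepts $w$ iff there is an *accepting tree* of rows: the root holds the initial configuration, each row has a child with its $b$-successor for each $b\in S$, universal configurations have $S=\{0,1\}$, and no configuration is rejecting.

**The KB.** The TBox consists of $\mathsf{next}\sqsubseteq\mathsf{later}$, $\mathsf{later}\circ\mathsf{later}\sqsubseteq\mathsf{later}$, and
$$\begin{aligned}
\mathsf{Cell}&\sqsubseteq\exists\mathsf{pos}.\mathsf{Pos}\sqcap\exists\mathsf{sym}.\mathsf{Val},\\
\mathsf{Cell}\sqcap\exists\mathsf{sym}.\mathsf{Is}_\gamma&\sqsubseteq\exists\mathsf{next}.\mathsf{Cell}&&\text{for }\gamma\in\Gamma,\\
\mathsf{Cell}\sqcap\exists\mathsf{sym}.\mathsf{Is}_S&\sqsubseteq\exists\mathsf{down}_b.\mathsf{Cell}&&\text{for end symbols }S\text{ and }b\in S.
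\end{aligned}$$

The ABox has a set of *value individuals* $c$, each with $\mathsf{Val}(c)$ and exactly one assertion $\mathsf{Is}_\omega(c)$. Every $\omega\in\Omega$ has such an individual $c_\omega$.

Let $\gamma_1\cdots\gamma_j$ be the initial configuration up to and including its first blank. We add $\mathsf{Cell}(a_i)$ and $\mathsf{sym}(a_i,c_{\gamma_i})$ for $i\leq j$, and $\mathsf{next}(a_i,a_{i+1})$ for $i<j$. We also add $\mathsf{Pos}(p_1)$ and $\mathsf{pos}(a_1,p_1)$.

**The query.** Write $x@u$ for $\mathsf{pos}(x,u)$, and $\omega(x)$ for $\mathsf{sym}(x,z)\wedge\mathsf{Is}_\omega(z)$ with $z$ fresh. Let $\gamma,\gamma_i$ range over $\Gamma$, $S$ over end symbols, $\omega$ over $\Omega$, and $b$ over $\{0,1\}$. The *defects* are the following connected CQs.

1. $\mathsf{next}(x,y),\ x@u,\ y@v$, in three versions: with $u$ and $v$ identified, with $\mathsf{later}(v,u)$, and with $\mathsf{next}(u,u'),\mathsf{later}(u',v)$.
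2. $\mathsf{down}_b(x,y),\ y@v,\ \mathsf{later}(u,v)$.
3. $S(x),\ x@u,\ \mathsf{later}(u,v)$.
4. $\mathsf{down}_b(x,y),\ \omega(y)$, for $\omega\neq\triangleright$.
5. $\mathsf{next}(x,y),\ \gamma(x),\ \omega(y)$, where either $\gamma=\square$ and $\omega\in\Gamma\setminus\{\square\}$, or $\gamma\neq\square$ and $\omega$ is an end symbol.
6. $\gamma(x)$, for $\gamma$ with a rejecting state.
7. $\gamma(x),\ \mathsf{later}(x,y),\ S(y)$, for $\gamma$ with a universal state and $|S|=1$.
8. For $\gamma\neq\delta_b(\gamma_1,\gamma_2,\gamma_3)$:
$$\begin{gathered}\gamma_1(x_1),\ \mathsf{next}(x_1,x),\ \gamma_2(x),\ \mathsf{next}(x,x_3),\ \gamma_3(x_3),\\ \mathsf{later}(x_3,x'),\ \mathsf{down}_b(x',y'),\ \mathsf{later}(y',y),\ x@u,\ y@u,\ \gamma(y).\end{gathered}$$

We turn their union into one CQ by the folklore device of placing copies of the disjuncts in the ABox. List the defects as $q_1,\dots,q_l$. Add to $q_j$ the atom $\mathsf{sym}(x,z_j)$ with $z_j$ fresh, and rename the variables of different defects apart.

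Add to the ABox a copy of each $q_j$ on fresh individuals, with $\mathsf{next}$ in place of $\mathsf{later}$. Let $g_j$ be the copy of $z_j$. For fresh individuals $o_1,\dots,o_l$, add $\mathsf{sel}_j(o_j,c)$ for all value individuals $c$, and $\mathsf{sel}_j(o_i,g_j)$ for $i\neq j$. Let $q^*$ be the existential closure of
$$\bigwedge_{j\leq l}\big(\mathsf{sel}_j(z_0,z_j)\wedge q_j\big).$$

A model has a *ruler of length $W$* if $\mathsf{Val}$ is the set of value individuals and $\mathsf{Pos}$ consists of distinct elements $u_1=p_1,u_2,\dots,u_W$, with $\mathsf{next}(u_i,u_{i+1})$ for all $i<W$.

**Lemma 7.** *If a model with a ruler of length $W$ does not satisfy $q^*$, then $\mathfrak M$ accepts $w$.*

*Proof.* No defect $q_j$ has a match that sends $x$ to an instance of $\mathsf{Cell}$. Otherwise, we could send $z_j$ to a value individual, $z_0$ to $o_j$, and the other defects to their copies.

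For each cell, choose a position $u_i$, a symbol $\omega$, and the successors that the TBox requires for $\omega$. Follow the ABox where it provides these. The cell $a_1$ has position $1$, and by Defect 2 so does every chosen $\mathsf{down}_b$-successor.

From any such cell, follow the chosen $\mathsf{next}$-successors. By Defect 1, each step increases the position by exactly one. So we reach an end symbol, and by Defect 3 this happens at position $W$. We obtain a tree of words of length $W$.

By Defect 5, the root holds the initial configuration. By Defects 4 and 5, every other word has $\triangleright$ at position $1$ and $\square$ at position $W-1$. By Defect 8 and induction, each $b$-child holds the $b$-successor of its parent. By Defects 6 and 7, the tree is accepting. ∎

Conversely, an accepting tree defines a *standard model*. Start with the ABox and a $\mathsf{next}$-chain $u_1=p_1,\dots,u_W$ that forms the extension of $\mathsf{Pos}$. Represent each row by a $\mathsf{next}$-chain of $W$ cells, where the root row begins with the $a_i$. The $i$-th cell of a row has one $\mathsf{pos}$-edge, to $u_i$, and one $\mathsf{sym}$-edge, to $c_\omega$ for its symbol $\omega$. A $\mathsf{down}_b$-edge joins the last cell of a row to the first cell of its $b$-child. Interpret $\mathsf{later}$ as the transitive closure of $\mathsf{next}$.

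This satisfies the KB, since the copies of the defects contain no cells. A match of $q^*$ would send $z_0$ to some $o_j$, and hence $z_j$ to a value individual. Being connected, $q_j$ would then be matched among the cells, positions, and value individuals. There, each defect describes a violation of the construction or of the definition of an accepting tree. So the standard model does not satisfy $q^*$.

**Proof of Theorem 4.** Let $\mathfrak M$ decide an ExpTime-complete problem in polynomial space. Choose a sufficiently large $W\geq|\Omega|$ that is polynomial in $|w|$. Identify $\mathsf{Pos}$ with $\mathsf{Val}$, and minimize this concept name. Take $p_1,\dots,p_W$ as the value individuals, and add $\mathsf{next}(p_i,p_{i+1})$ to the ABox for $i<W$. Only the ABox depends on $w$.

On any domain that contains the individuals, we obtain a model by interpreting $\mathsf{Val}$ as $\{p_1,\dots,p_W\}$ and making all other symbols total. So the minimal models are exactly those with this extension of $\mathsf{Val}$. All of them have a ruler of length $W$, and they include the standard model with $u_i=p_i$, if it exists. Hence $q^*$ is not entailed iff $\mathfrak M$ accepts $w$. This proves Point 1.

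For Point 2, drop both RIs and replace $\mathsf{later}$ in $q^*$ by $\mathsf{next}^+$. The argument is unchanged. ∎

## D Proofs for Section 4

**Proof of Theorem 6.** Let $\mathfrak M$ use doubly exponential space. Choose $n$ polynomial in $|w|$ such that $W=2^n\cdot2^{2^n}$ is sufficiently large. Take the reduction of Appendix C, with one fresh value individual for each $\omega\in\Omega$. We minimize
$$\mathsf{Val}\prec\mathsf{Err}\prec\mathsf{Pos}.$$
Add the inclusion $\mathsf{Err}\sqsubseteq\mathsf{Alarm}\sqcap\mathsf{Cell}$, and include $\mathsf{Alarm}(x)$ among the defects when building $q^*$. With $\mathsf{next}_0=\mathsf{next}$, add the RIs $\mathsf{next}_i\circ\mathsf{next}_i\sqsubseteq\mathsf{next}_{i+1}$ for $i<n$. The set of RIs remains regular.

*Flags.* Positions carry Boolean flags $I_1,\dots,I_n,K_0,\dots,K_n,X,C,Z,L$. For each flag $f$, take concept names $f^0,f^1$ and a role name $r_f$, and add
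$$\mathsf{Pos}\sqsubseteq\exists r_f.\mathsf{Val},\qquad\exists r_f.\mathsf{Is}_\square\sqsubseteq f^0,\qquad\exists r_f.\mathsf{Is}_\omega\sqsubseteq f^1\ \ (\omega\neq\square),\qquad f^0\sqcap f^1\sqsubseteq\mathsf{Err}.$$
A model is *clean* if $\mathsf{Val}$ is the set of value individuals and $\mathsf{Err}$ is empty. In a clean model, each instance of $\mathsf{Pos}$ has exactly one value for each flag.

We impose the following constraints, for $1\leq i\leq n$.

- At one element: $K_0=1$, $\ K_i=K_{i-1}\wedge I_i$, $\ L=K_n\wedge C\wedge X$, and $Z\wedge X=0$.
- If $\mathsf{next}(x,y)$: $\ I_i(y)=I_i(x)\oplus K_{i-1}(x)$, $\ C(y)=K_n(x)\vee(C(x)\wedge X(x))$, and $Z(y)=Z(x)\wedge\neg K_n(x)$.
- If $\mathsf{next}_n(x,y)$: $\ X(y)=X(x)\oplus C(x)$.

Each constraint involves at most four flag values. For each violating combination, we add an $\mathcal{EL}$ inclusion with right side $\mathsf{Err}$, such as $X^0\sqcap C^0\sqcap\exists\mathsf{next}_n.X^1\sqsubseteq\mathsf{Err}$. Finally, add $\mathsf{Pos}\sqcap L^0\sqsubseteq\exists\mathsf{next}.\mathsf{Pos}$ and the assertions $C^1(p_1)$, $Z^1(p_1)$, and $I_i^0(p_1)$ for all $i$. The KB has polynomial size.

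**Claim.** *Every clean model contains a $\mathsf{next}$-path of $W$ distinct instances of $\mathsf{Pos}$ that starts at $p_1$ and ends at an element with $L=1$.*

Let $v_0=p_1,v_1,\dots$ be any $\mathsf{next}$-walk in $\mathsf{Pos}$ with at most $W$ entries. Write $j=a\cdot2^n+i$ with $0\leq i<2^n$. The RIs give $\mathsf{next}_n(v_{j-2^n},v_j)$ whenever $j\geq2^n$. Induction on $j$ shows that at $v_j$:

- $I_1,\dots,I_n$ encode $i$, with the least significant bit first;
- $Z=1$ iff $a=0$;
- $X$ is bit $i$ of $a$;
- $C=1$ iff all bits of $a$ below bit $i$ are $1$.

Thus $L=1$ at $v_j$ iff $j=W-1$. A walk can be extended as long as $L=0$, so there is one with $W$ entries. If it repeated an element, removing the cycle would give a shorter walk that ends with $L=1$, which is impossible. This proves the claim.

Suppose that $\mathfrak M$ accepts $w$. Expand the standard model by giving $u_{j+1}$ the flag values described for $v_j$, with matching $r_f$-edges. Interpret $\mathsf{next}_i$ as the $2^i$-th power of $\mathsf{next}$. No other element has flags, so this is a clean model $\mathcal I$. It has $|\mathsf{Pos}^{\mathcal I}|=W$ and does not satisfy $q^*$.

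By the order of preference, a model $\mathcal J<_{\mathsf{CP}}\mathcal I$ would be clean and have $\mathsf{Pos}^{\mathcal J}\subsetneq\mathsf{Pos}^{\mathcal I}$. This contradicts the claim. So $\mathcal I$ is minimal, and $q^*$ is not entailed.

Conversely, let $\mathcal I$ be a minimal model with $\mathcal I\not\models q^*$. On the same domain, there is a model in which $\mathsf{Val}$ is the set of value individuals and all other symbols are total. As $\mathsf{Val}$ has the highest priority, $\mathsf{Val}^{\mathcal I}$ is that set. An instance of $\mathsf{Err}$ would be a cell that matches the defect $\mathsf{Alarm}(x)$, giving a match of $q^*$. So $\mathcal I$ is clean.

Take a path as in the claim. Restrict $\mathsf{Pos}$ to this path, and add a $\mathsf{pos}$-edge from every element to $p_1$. The result is still a model: both inclusions with $\mathsf{Pos}$ on the right side hold, and $\mathsf{pos}$ occurs on no left side. Since $\mathsf{Val}$ and $\mathsf{Err}$ are unchanged and $\mathcal I$ is minimal, $\mathsf{Pos}^{\mathcal I}$ is exactly the path. So $\mathcal I$ has a ruler of length $W$, and $\mathfrak M$ accepts $w$ by Lemma 7. ∎
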